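\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathsf M}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}
\allowdisplaybreaks
\title[TRUNCATION ERROR AT THE NYQUIST RATE]{TRUNCATION ERROR AT THE NYQUIST RATE AND THE SHAPE OF A CONVEX SPECTRUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function with spectrum in a convex body $S\subset\R^d$ is restored at each point from its samples within distance $N$. The nodes form an arbitrary locally finite set of density at most $|S|$. On the unit ball of $L^2$, no nodes and no procedure give the error $o(N^{-1/2})$. The classical rate $O(N^{-1/2})$ is possible only if $S$ is centrally symmetric and its facets cover almost all of its boundary; this excludes balls and simplices when $d\ge2$. For zonotopes with generators in general position, explicit nodes give the uniform bound $O(N^{-1/q})$ for $L^q$ signals, $1<q<\infty$. For every $S$, suitable nodes give the root mean square error $O(\sqrt{\log N/N})$. If $S$ has no centre of symmetry, this order is exact among linear sampling sums whose Lebesgue constants are polynomial in $N$.
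\end{abstract}

\maketitle

\section{\bf Introduction}
Let $S\subset\R^d$ be a compact convex set with non-empty interior, and let $B_S^q$ be the Bernstein class of functions in $L^q(\R^d)$ with spectrum in $S$. We write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\widehat f(\xi)=\int f\,e_{-\xi}$. Given a locally finite set $\Lambda\subset\R^d$, a time shifted \emph{sampling sum of radius $N$} is
\begin{equation}\label{Y}
Y(f;x)=\sum_{\lambda\in\Lambda\cap B(x,N)}f(\lambda)\,s_\lambda(x),
\end{equation}
where $B(x,N)$ is the open ball and the $s_\lambda$ are measurable. Its largest error at $x$ on the unit ball of $B^2_S$ equals $\|g_x\|_{L^2(S)}$, where
\begin{equation}\label{g}
g_x(\xi)=1-\sum_\lambda s_\lambda(x)\,e_\xi(\lambda-x).
\end{equation}
The minimum of this error over all coefficients is
\[
\varepsilon_N(x)=\sup\big\{|f(x)|:\ f\in B^2_S,\ \|f\|_2\le1,\ f=0\text{ on }\Lambda\cap B(x,N)\big\}.
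\]
A nonlinear procedure cannot do better, since such $f$ and $-f$ have the same samples. With $Q_R=[-R/2,R/2)^d$, put
\[
D(\Lambda)=\liminf_{R\to\infty}\frac{\#(\Lambda\cap Q_R)}{R^d},\qquad
\E(N)=\limsup_{R\to\infty}\frac1{R^d}\int_{Q_R}\varepsilon_N^2(x)\,{\rm d}x .
\]
The mean square error $\E(Y)$ of a particular sum is defined likewise, with $\|g_x\|_{L^2(S)}$ in place of $\varepsilon_N(x)$. Clearly $\E(N)\le\sup_x\varepsilon_N^2(x)$. The Nyquist rate is the density $|S|$, see Landau \cite{La}.

Olenko and Pog\'any \cite{OP} proved that for the unit cube and $\Lambda=\Z^d$ the truncated Whittaker--Kotel'nikov--Shannon sum has error at most $CN^{-1/q}\|f\|_q$, $1<q<\infty$. They called this bound \emph{universal}, as it holds at every point and assumes no decay of $f$. Huang and Zhang \cite{HZ} showed that for $d=1$, $q=2$ and integer nodes no procedure has a better order. We ask whether other nodes of Nyquist density can improve this rate, and which spectra admit it at all.

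The answers are as follows, always with $D(\Lambda)\le|S|$.
\begin{itemize}
\item One never has $\E(N)=o(1/N)$ (Theorem \ref{T1}).
\item A zonotope whose generators are in general position has nodes with a universal bound $CN^{-1/q}\|f\|_q$ for all $1<q<\infty$ (Theorem \ref{T2}).
\item If $\E(N)=O(1/N)$, then $S$ is centrally symmetric and its facets cover almost all of $\partial S$ (Theorem \ref{T3}). Neither separation of the nodes nor stability is assumed.
\item For every $S$ there are nodes with $\E(N)=O(\log N/N)$ (Theorem \ref{T4}). If $S$ is not centrally symmetric, no sums with $\sum_\lambda|s_\lambda(x)|\le N^K$, $K$ fixed, have a better order (Theorem \ref{T5}).
\end{itemize}
The exact order for the ball is not determined here.

The closest earlier work concerns Riesz bases of exponentials. They exist for zonotopes, by Lyubarskii and Rashkovskii \cite{LR} and Debernardi and Lev \cite{DL}. Wan \cite{Wan} and Ortega-Cerd\`a \cite{OC} proved that balls and triangles have none, and by \cite{RB} a convex body having one is a centrally symmetric polytope. A Riesz basis yields $\E(N)=O(1/N)$, see Section 6. Hence Theorem \ref{T3} contains the non-existence for balls and triangles, and it also covers procedures that are arbitrarily unstable. It shares with \cite{OC} the idea of studying $\partial S$ through a stationary limit of the nodes.

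Below, $\sigma$ is the surface measure on $\partial S$ and $\nu$ is the outer unit normal at regular points, which have full measure. A \emph{facet} is an intersection of $S$ with a supporting hyperplane that has positive $\sigma$--measure. For standard facts on convex bodies we refer to \cite{Sch}.

\section{\bf Periodization and a trace inequality}
All lower bounds use the following setting. Let $D(\Lambda)\le|S|$, and take $R=R_n\to\infty$ along which the lower limit $D(\Lambda)$ is attained. Suppressing $n$, put
\[
Q=Q_R,\qquad X=\Lambda\cap Q,\qquad \G=R^{-1}\Z^d .
\]
Let $\Lim$ be the limit in $n$ along a fixed free ultrafilter, and let $\M\phi=\Lim R^{-d}\int_Q\phi(y)\,{\rm d}y$. At stage $n$ we replace $\Lambda$ by $X+R\Z^d$, and we put $s_\lambda(x)=0$ if $B(x,N)\not\subset Q$. For fixed $N$ this affects a part of $Q$ of measure $o(R^d)$, where the new squared error is at most $|S|$. Sums over a set $T$ of frequencies run over $T\cap\G$. We write $\ell^2(T)$ for $\ell^2(T\cap\G)$, with unit vectors $\mathbf 1_\theta$.

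For a linear map $F:H\to H'$ of finite dimensional Hilbert spaces and $\eta>0$, let $\mathfrak n(F)=\tr\eta(\eta+F^*F)^{-1}$.

\begin{lemma}\label{L1}
For $v\in H$,
\[
\min_{a\in H'}\big\{\|F^*a-v\|^2+\eta\|a\|^2\big\}=\langle\eta(\eta+F^*F)^{-1}v,v\rangle ,
\]
and $\mathfrak n(F)=\min_{A}\{\|AF-I\|_\HS^2+\eta\|A\|_\HS^2\}$. If $F_1:H_1\to H'$ satisfies $F_1F_1^*\ge FF^*$, then $\mathfrak n(F_1)\le\mathfrak n(F)+\dim H_1-\dim H$.
\end{lemma}
\begin{proof}
The first formula follows from the singular value decomposition. Summing it over an orthonormal basis gives the second. The last claim follows from $\mathfrak n(F)=\dim H-\dim H'+\tr\eta(\eta+FF^*)^{-1}$.
\end{proof}

Let $P$ be the orthogonal projection of $L^2$ onto $B^2_S$. Let $k_x$ be the reproducing kernel, so that $\widehat k_x=1_Se_{-x}$ and $\|k_x\|^2=|S|$. For a bounded set $A$, let $P_A$ be the projection onto the span of the $k_\lambda$ with nodes $\lambda\in A$. Then $\varepsilon_N(x)=\|k_x-P_{B(x,N)}k_x\|$. Define, with means taken over $y$,
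\[
\alpha(A)=\M\int_{y+A}\|k_x-P_{y+A}k_x\|^2{\rm d}x,\qquad
\mathcal X(A,A')=\M\int_{y+A'}\|P_{y+A}k_x\|^2{\rm d}x .
\]
The second quantity measures how much the samples in $A$ tell about the signal on $A'$. It increases with $A$, is additive in $A'$, and is unchanged by a common translation.

The next lemma is a variant of Landau's trace argument \cite{La}. It says that, at the Nyquist rate, extrapolation out of a box forces at least as much error inside it.

\begin{lemma}\label{L2}
Let $A=(-L,0)\times(-L,L)^{d-1}$ in some orthonormal coordinates. Then
\[
\mathcal X(A,A^c)\le\alpha(A)\le C_d\,L^{d-1}\int_0^L\E(N)\,{\rm d}N .
\]
\end{lemma}
\begin{proof}
The integral of $\|P_{y+A}k_x\|^2$ over $\R^d$ is the rank of $P_{y+A}$, whose mean is at most $D(\Lambda)|A|\le|S||A|$. So $\alpha(A)=|S||A|-\mathcal X(A,A)\ge\mathcal X(A,A^c)$.

Keeping only the nodes in the largest ball about $x$ inside the box, and using Fatou's lemma for bounded functions, we get $\alpha(A)\le\int_A\E({\rm dist}(x,\partial A))\,{\rm d}x$. The coarea formula gives the second inequality.
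\end{proof}

\begin{theorem}\label{T1}
There is $c_d>0$ such that, for every convex body $S$ and every locally finite $\Lambda$ with $D(\Lambda)\le|S|$,
\[
\liminf_{L\to\infty}\frac1{\log L}\int_0^L\E(N)\,{\rm d}N\ge c_d\,\sigma(\partial S).
\]
\end{theorem}
\begin{proof}
We have $1_AP-P_A=1_A(P-P_A)-1_{A^c}P_A$ and $(I-P)P_A=0$. Hence, for $A$ as in Lemma \ref{L2},
\begin{align*}
2\alpha(A)&\ge\M\|1_{y+A}P-P_{y+A}\|_\HS^2\ge\|(I-P)1_AP\|_\HS^2\\
&=\int|\widehat{1_S}(x)|^2\,|A\setminus(A+x)|\,{\rm d}x\ge cL^{d-1}\int|\widehat{1_S}(x)|^2\min(|x|,L)\,{\rm d}x .
\end{align*}
By Plancherel's theorem $|S\triangle(S+h)|=4\int|\widehat{1_S}(x)|^2\sin^2(\pi h\cdot x)\,{\rm d}x$. Integrate this against $|h|^{-d-1}$ over $|h|>1/L$. The right side is at most $C\int|\widehat{1_S}|^2\min(|x|,L)$. The left side is at least $(c\,\sigma(\partial S)-o(1))\log L$, since $|S\triangle(S+tu)|/t\to\int|\nu\cdot u|\,{\rm d}\sigma$ as $t\downarrow0$. Lemma \ref{L2} completes the proof.
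\end{proof}

\section{\bf Universal upper bounds for zonotopes}
Let $v_1,\dots,v_n\in\R^d$, $n\ge d$, be in \emph{general position}, that is, any $d$ of them are independent. Let $S=\sum_k[-v_k/2,v_k/2]$, and consider the hyperplanes
\[
H_{k,m}=\{x:\ v_k\cdot x=m+t_k\}\qquad(m\in\Z).
\]
For almost every $(t_k)\in\R^n$ no point lies on $d+1$ of them. Fix such shifts, and let $\Lambda$ be the set of points lying on $d$ hyperplanes. These are the vertices of a multigrid in the sense of de Bruijn \cite{dB}; planar nodes of this kind were used in \cite{LR}. The set $\Lambda$ is a disjoint union of shifted lattices. Its density is $\sum_{k_1<\dots<k_d}|\det(v_{k_1},\dots,v_{k_d})|$, which equals $|S|$ by Shephard's formula \cite{Sh}.

\begin{theorem}\label{T2}
For these $S$ and $\Lambda$, and $1<q<\infty$, there is $C$ with the following property. For all $x\in\R^d$ and $N\ge1$ there are coefficients in \eqref{Y} such that
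\[
|f(x)-Y(f;x)|\le CN^{-1/q}\|f\|_q\qquad(f\in B^q_S).
\]
\end{theorem}
\begin{proof}
We prove by induction on $d$ that if $\|f\|_q\le1$ and $f$ vanishes on $\Lambda\cap B(x,N)$, then
\begin{equation}\label{ind}
|f(x+iy)|\le CN^{-1/q}\qquad(|y|\le M),
\end{equation}
with $C$ depending only on $M$, $q$ and the $v_k$. The theorem follows from the case $y=0$ by the Hahn--Banach theorem.

We use the classical inequalities of Nikol'ski\u\i\ and Plancherel--P\'olya \cite[Ch.~3]{Ni}, \cite[\S2]{OP}. Bounded imaginary shifts, and restrictions to affine subspaces, increase the $L^q$ norm by at most a constant factor. A restriction has its spectrum in the projection of $S$. Also $\sum_m\|f\|^q_{L^q(H_{k,m})}\le C$. In particular we may assume that $N$ is large.

Fix a unit vector $u$ with all $v_k\cdot u\ne0$. For $z=x'+iy$ with $|x'-x|\le1$ and $|y|\le M+1$, put
\[
\phi(\zeta)=f(z+\zeta u),\qquad \Sigma(\zeta)=\prod_k\sin\pi\big(v_k\cdot(z+\zeta u)-t_k\big).
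\]
The function $\phi$ has exponential type at most $\tau=\pi\sum|v_k\cdot u|$ and bounded $L^q(\R)$ norm. The pointwise estimate for Hardy spaces gives
\[
|\phi(\zeta)|\le Ce^{\tau|\im\zeta|}(1+|\im\zeta|)^{-1/q}.
\]
The zeros $\zeta_{k,m}$ of $\Sigma$ form $n$ arithmetic progressions, with $\im\zeta_{k,m}=-L_k(y)$, where $L_k(y)=(v_k\cdot y)/(v_k\cdot u)$. Choose $\rho\in[N/4,N/4+1]$ so that the circle $|\zeta|=\rho$ stays at distance at least $c$ from them. On this circle $|\Sigma(\zeta)|\ge ce^{\tau|\im\zeta|}$. Since $q>1$,
\begin{equation}\label{cont}
\Big|\oint_{|\zeta|=\rho}\frac{\phi(\zeta)\,{\rm d}\zeta}{\zeta\,\Sigma(\zeta)}\Big|\le C\int_0^{2\pi}\frac{{\rm d}t}{(1+\rho|\sin t|)^{1/q}}\le CN^{-1/q}.
\end{equation}
If $d=1$, the zeros of $\Sigma$ in the disc are simple and are zeros of $\phi$. As $|\Sigma(0)|\le C$, Cauchy's formula gives \eqref{ind}.

If $d\ge2$, the linear forms $L_k$ are distinct and non-zero. So $\varpi=\prod_kL_k\prod_{j<k}(L_j-L_k)$ is a non-zero polynomial. When $\varpi(y)\ne0$ all poles in \eqref{cont} are simple, and $|\sin(a+ib)|\ge|b|$ gives
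\[
|\zeta_{k,m}\Sigma'(\zeta_{k,m})|\ge c\,|\varpi(y)|\,(1+|\zeta_{k,m}|).
\]
The nodes on $H_{k,m}$ are the vertices of a multigrid of dimension $d-1$. Its generators are the projections of the $v_j$, $j\ne k$, and they are in general position. The point $z+\zeta_{k,m}u$ lies in the complexification of $H_{k,m}$ and has bounded imaginary part. For $|\zeta_{k,m}|<\rho$ the induction hypothesis applies with radius $N/2$, so
\[
|\phi(\zeta_{k,m})|\le CN^{-1/q}\|f\|_{L^q(H_{k,m})}.
\]
The residue theorem and H\"older's inequality now yield $|f(z)|\le CN^{-1/q}/|\varpi(y)|$. Finally, $\log|f|$ is subharmonic in $\mathbb C^d$ and $\log|\varpi|$ is locally integrable. Averaging over a unit ball of $\mathbb C^d$ proves \eqref{ind}.
\end{proof}

\section{\bf Curved and non-symmetric spectra}
\begin{theorem}\label{T3}
Suppose that the convex body $S$ is not centrally symmetric, or that the part of $\partial S$ outside the facets has positive measure. Then for every locally finite $\Lambda$ with $D(\Lambda)\le|S|$,
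\[
\lim_{L\to\infty}\frac1{\log L}\int_0^L\E(N)\,{\rm d}N=\infty .
\]
In particular $\limsup_{N\to\infty}\sqrt N\,\sup_x\varepsilon_N(x)=\infty$.
\end{theorem}

We shall show that the samples nearly isolate many boundary frequencies of $S$. These frequencies can then be extrapolated so well that Lemma \ref{L2} forces a large error. Since $\E$ is non-increasing, we may and do assume in this section that $\E(N)\to0$.

From each pair of opposite facets remove the one of smaller area, or either one if the areas agree. What is left of $\partial S$ has measure greater than $\frac12\sigma(\partial S)$. Indeed, otherwise almost all of $\partial S$ would consist of pairs of opposite facets of equal area, and $S$ would be centrally symmetric by Minkowski's uniqueness theorem.

Averaging over directions, we find a unit vector $u$ for which the same inequality holds for ${\rm d}\mu=|\nu\cdot u|\,{\rm d}\sigma$. So there is a compact set $\Gamma$ of regular boundary points such that
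\begin{equation}\label{Gam}
\mu(\Gamma)>\tfrac12\mu(\partial S),\qquad\min_\Gamma|\nu\cdot u|>0,
\end{equation}
and $\Gamma$ does not meet two opposite facets. For small $\delta$ the map $(\xi,s)\mapsto\xi+su$ is injective on $\Gamma\times[-\delta,\delta]$ and carries ${\rm d}\mu\,{\rm d}s$ to Lebesgue measure.

\begin{lemma}\label{L3}
If $\kappa$ is a locally finite positive measure on $\R^d$, then $\kappa\big((\Gamma-\xi)\setminus\nu(\xi)^\perp\big)=0$ for almost all $\xi\in\Gamma$.
\end{lemma}
\begin{proof}
By Fubini's theorem it suffices to show that, for each $\gamma$, the set
\[
Z=\{\xi\in\Gamma:\ \xi+\gamma\in\Gamma,\ \gamma\cdot\nu(\xi)\ne0\}
\]
is null. Two Lipschitz hypersurfaces are tangent at almost all common points, so $\nu(\xi+\gamma)=\pm\nu(\xi)$ a.e. on $Z$. The plus sign would put $\xi$ and $\xi+\gamma$ in one supporting hyperplane, which is excluded on $Z$. If the minus sign occurs at one point, a hyperplane separates $S$ from $S-\gamma$. Then $Z$ and $Z+\gamma$ lie in opposite faces, and $\sigma(Z)>0$ would contradict the choice of $\Gamma$.
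\end{proof}

For $a\in\mathbb C^X$, $\gamma\in\G$ and $m>d$ put
\[
\widehat a(\gamma)=R^{-d}\sum_{\lambda\in X}a_\lambda e_{-\gamma}(\lambda),\qquad
\|a\|_m^2=\sum_{\gamma\in\G}|\widehat a(\gamma)|^2(1+|\gamma|)^{-m}.
\]
A \emph{comb} is a sequence of such vectors, one for each $n$, with $\Lim\|a\|_m<\infty$ for some $m$. Combs form a linear space. A comb has the mean $\mathfrak m(a)=\Lim\widehat a(0)$. It also has a spectral measure $\kappa_a$, given by
\[
\int\phi\,{\rm d}\kappa_a=\Lim\sum_{\gamma}\phi(\gamma)|\widehat a(\gamma)|^2
\]
for continuous rapidly decreasing $\phi$.

\begin{lemma}\label{L4}
Let $T\supset S$ be a convex body, $\mathcal L\subset T$ and $0<\delta<1$. There are $m$ and $\eta>0$ such that the numbers
\[
\beta(\theta)=\min_a\Big\{\|\widehat a-\mathbf 1_\theta\|^2_{\ell^2(\mathcal L)}+\delta^{-1}\|\widehat a\|^2_{\ell^2(T\setminus\mathcal L)}+\eta\|a\|_m^2\Big\}
\]
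satisfy $\Lim R^{-d}\sum_{\theta\in\mathcal L}\beta(\theta)\le|T\setminus S|+\delta^2$.
\end{lemma}
\begin{proof}
Give $\mathbb C^X$ the norm $\|\cdot\|_m$ and define $F$ by $F^*a=\widehat a|_S$. Let $F_1^*a$ be $\widehat a|_T$, multiplied by $\delta^{-1/2}$ outside $\mathcal L$. Then $F_1F_1^*\ge FF^*$, and by Lemma \ref{L1}
\[
\sum_{\theta\in\mathcal L}\beta(\theta)\le\mathfrak n(F_1)\le\mathfrak n(F)+\#\big((T\setminus S)\cap\G\big).
\]
It remains to arrange that $\Lim R^{-d}\mathfrak n(F)\le\delta^2$.

Take $N$ with $\E(N)<\delta^2/4$ and the optimal sum of radius $N$. Replace its coefficients by zero at those $x$ for which $B(x,N)$ contains more than $k$ nodes. Such $x$ fill a proportion $O(N^d/k)$ of $Q$. So $\M\|g_x\|^2_{L^2(S)}\le\delta^2/2$ for large $k$.

The Tur\'an--Nazarov inequality \cite{Na} states that a sum $p$ of $k+1$ exponentials with real frequencies satisfies $\sup_J|p|\le(C|J|/|E|)^k\sup_E|p|$ for every measurable subset $E$ of an interval $J$. Apply it, together with Chebyshev's inequality, in each variable on a cube inside $S$. Since $\|g_x\|^2_{L^2(S)}\le|S|$, we get $|g_x(\xi)|\le C(1+|\xi|)^{dk}$, uniformly in $x$ and $n$. Convolution with one fixed Schwartz function reproduces every $g_x$. So the $g_x$ are locally equicontinuous, and the Riemann sums of $|g_x|^2$ over $S\cap\G$ converge uniformly.

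Put $a^\theta_\lambda=\int_Q\overline{s_\lambda(x)}\,e_\theta(x)\,{\rm d}x$. Then
\[
\widehat{a^\theta}(\gamma)=R^{-d}\int_Q\big(1-\overline{g_x(\gamma)}\big)e_{\theta-\gamma}(x)\,{\rm d}x .
\]
Use $a^\theta$ as a test vector for $v=\mathbf 1_\theta$ in Lemma \ref{L1}, and apply Parseval's identity in $\theta$:
\[
\mathfrak n(F)\le R^{-d}\int_Q\Big(\sum_{\gamma\in S}|g_x(\gamma)|^2+\eta\sum_{\gamma\in\G}\frac{|1-g_x(\gamma)|^2}{(1+|\gamma|)^m}\Big){\rm d}x .
\]
With $m>2dk+d$ this gives $\Lim R^{-d}\mathfrak n(F)\le\delta^2/2+C\eta$. Now take $\eta$ small.
\end{proof}

\begin{lemma}\label{L5}
There are a set $\Gamma'\subset\Gamma$ with $\mu(\Gamma')>0$ and a measurable function $c>0$ on $\Gamma'$ with the following property. For every $\xi\in\Gamma'$ and $\epsilon>0$ some comb $a$ satisfies
\[
|\mathfrak m(a)|\ge c(\xi),\qquad\kappa_a(S-\xi)\le4,\qquad\kappa_a\big((S-\xi)\setminus\nu(\xi)^\perp\big)\le\epsilon .
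\]
\end{lemma}
\begin{proof}
Let $\delta$ run through a sequence of small numbers decreasing to zero. Partition $\R^d$ into cubes $J$ of diameter $\delta^2$, and let $\mathcal L$ be the union of those meeting $\Gamma+[-\delta,\delta]u$. Apply Lemma \ref{L4} with
\[
T=S+[-\delta,\delta]u+\overline B(0,3\delta^2),\qquad|T\setminus S|=\delta\mu(\partial S)+O(\delta^2).
\]
In each $J\subset\mathcal L$ pick $\theta\in\G$ with the least $\beta(\theta)$, and multiply the corresponding minimizer by $e_{-\theta}(\lambda)$. Since $\beta\le1$, this defines a comb $a_J$. The numbers $\beta_J=\Lim\beta(\theta)$ satisfy $\sum_J|J|\beta_J\le\delta\mu(\partial S)+O(\delta^2)$.

For fixed $s\in[-\delta,\delta]$, write $a_{\delta,\xi}$ and $\beta_\delta(\xi)$ for the objects attached to the cube containing $\xi+su$. By Fubini's theorem we can choose $s$ so that
\[
\int_\Gamma\beta_\delta\,{\rm d}\mu\le\tfrac12\mu(\partial S)+O(\delta).
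\]
By Fatou's lemma and \eqref{Gam}, $b=\liminf\beta_\delta<1$ on a set $\Gamma'$ of positive measure. Put $c=(1-\sqrt b)/2$. Only countably many combs were constructed, so we may assume that the conclusion of Lemma \ref{L3} holds on $\Gamma'$ for all their spectral measures.

Fix $\xi\in\Gamma'$ and let $U_\delta=\Gamma-\xi+B(0,3\delta)$. For the frequencies $\theta$ used in $a_{\delta,\xi}$ we have
\[
T-\theta\supset S-\xi+B(0,2\delta^2),\qquad\mathcal L-\theta\subset\Gamma-\xi+\overline B(0,2\delta+2\delta^2).
\]
Hence $a=a_{\delta,\xi}$ satisfies
\[
|\mathfrak m(a)-1|^2\le\beta_\delta(\xi),\qquad\kappa_a(S-\xi)\le4,\qquad\kappa_a\big((S-\xi)\setminus U_\delta\big)\le\delta .
\]

Let $E=(S-\xi)\setminus\nu(\xi)^\perp$. For each of our combs $\kappa_a(E\cap U_{\delta'})\to0$ as $\delta'\to0$, by Lemma \ref{L3}. Given $l\in\mathbb N$, we can therefore choose successively $1/l>\delta_1>\dots>\delta_{l+1}$ so that the combs $a_i=a_{\delta_i,\xi}$ satisfy
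\[
{\rm Re}\,\mathfrak m(a_i)\ge c(\xi),\qquad\kappa_{a_i}(E\cap U_{\delta_{i+1}})\le1/l\qquad(i\le l).
\]
The sets $E_i=E\cap(U_{\delta_i}\setminus U_{\delta_{i+1}})$ are disjoint, and $\kappa_{a_i}(E\setminus E_i)\le2/l$.

The average $a=l^{-1}\sum_{i\le l}a_i$ has the first two required properties. For each $i$ we have $l^2\kappa_a\le2\kappa_{a_i}+2l\sum_{j\ne i}\kappa_{a_j}$. Use this on $E_i$, and use $l^2\kappa_a\le l\sum_j\kappa_{a_j}$ on the rest of $E$. The result is $l^2\kappa_a(E)\le8l+4l$. So $\kappa_a(E)\le12/l$.
\end{proof}

Take orthonormal coordinates whose first axis is $u$, and put
\[
\Omega_0=(-1,0)\times(-\varkappa,\varkappa)^{d-1},\qquad\Omega_1=(1,2)\times(0,1)^{d-1}.
\]
By \eqref{Gam} we can fix $\varkappa$ so large that every line which meets $\Omega_1$ and has direction $\nu(\xi)$, $\xi\in\Gamma$, also meets $\Omega_0$.

\begin{lemma}\label{L6}
We have $r^{1-d}\mathcal X(r\Omega_0,r\Omega_1)\to\infty$ as $r\to\infty$.
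\end{lemma}
\begin{proof}
Let $\Psi_r(\theta)=r^{-d}\,\M\|P_{y+r\Omega_0}(1_{y+r\Omega_1}e_\theta)\|^2$. For fixed $r$ the expression under the mean is Lipschitz in $\theta$, uniformly in $y$ and $n$. So $\Lim$ commutes with integration over bounded sets, and Plancherel's theorem gives
\begin{equation}\label{Psi}
r^{-d}\mathcal X(r\Omega_0,r\Omega_1)\ge\int\Psi_r(\theta)\,{\rm d}\theta .
\end{equation}
Fix $\xi\in\Gamma'$ and a point $\omega_0$ of the half-space $H=\{\omega:\omega\cdot\nu(\xi)\le0\}$. We claim that
\begin{equation}\label{claim}
\liminf_{r\to\infty}\Psi_r(\xi+\omega_0/r)\ge c(\xi)^2/8 .
\end{equation}

Put $\varphi=1_{\Omega_1}e_{\omega_0}$. Since $|\widehat{1_{\Omega_1}}|$ is even, $\int_H|\widehat\varphi|^2\ge1/2$. Moreover, $\widehat\varphi$ can be approximated in $L^2(H)$ by functions $\widehat h$ with $h\in C_c^\infty(\Omega_0)$. Indeed, let $\psi\in L^2$ have spectrum in $H$ and be orthogonal to all such $h$. Then $\psi=0$ on $\Omega_0$. On almost every line of direction $\nu(\xi)$ the function $\psi$ belongs to a Hardy space. So $\psi=0$ on $\Omega_1$, and $\psi\perp\varphi$.

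Take such an $h$, and a comb $a$ from Lemma \ref{L5}, extended periodically. Define
\[
b_y=\sum_\lambda a_\lambda\,e_\xi(\lambda)\,h\Big(\frac{\lambda-y}r\Big)k_\lambda,\qquad
\phi_y(x)=e_\xi(x)\,\varphi\Big(\frac{x-y}r\Big).
\]
The function $b_y$ lies in the range of $P_{y+r\Omega_0}$. Hence
\[
|\M\langle b_y,\phi_y\rangle|^2\le\M\|b_y\|^2\cdot r^d\,\Psi_r(\xi+\omega_0/r).
\]
Expanding the periodic measure with masses $a_\lambda$ in its Fourier series, we get
\[
\widehat b_y(\zeta)=1_S(\zeta)\,r^d\sum_{\gamma\in\G}\widehat a(\gamma)\,\widehat h\big(r(\zeta-\xi-\gamma)\big)\,e_{\xi+\gamma-\zeta}(y).
\]
Averaging over $y$ gives
\begin{align*}
r^{-d}\,\M\langle b_y,\phi_y\rangle&=\mathfrak m(a)\int_{r(S-\xi)}\widehat h\,\overline{\widehat\varphi},\\
r^{-d}\,\M\|b_y\|^2&=\int\Big(\int_{r(S-\xi-\gamma)}|\widehat h|^2\Big){\rm d}\kappa_a(\gamma).
\end{align*}
As $\xi$ is regular, $r(S-\xi)$ increases to $H$ up to a null set. In the last formula the inner integral tends to zero for $\gamma\notin S-\xi$, with a rapidly decreasing majorant. For $\gamma\perp\nu(\xi)$ it is at most $\int_H|\widehat h|^2$, and it never exceeds $\|h\|_2^2$. Therefore
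\[
\liminf_{r\to\infty}\Psi_r(\xi+\omega_0/r)\ge\frac{c(\xi)^2\,\big|\int_H\widehat h\,\overline{\widehat\varphi}\,\big|^2}{4\int_H|\widehat h|^2+\epsilon\|h\|_2^2}\,.
\]
Let first $\epsilon\to0$, and then $\widehat h\to\widehat\varphi$ in $L^2(H)$. This proves \eqref{claim}.

Now restrict \eqref{Psi} to the points $\theta=\xi\pm su/r$ with $\xi\in\Gamma'$ and $0<s<K$, the sign being chosen so that $\pm u\cdot\nu(\xi)<0$. By Fatou's lemma,
\[
\liminf_{r\to\infty}r^{1-d}\mathcal X(r\Omega_0,r\Omega_1)\ge\frac K8\int_{\Gamma'}c^2\,{\rm d}\mu ,
\]
and $K$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Given $K$, choose $r_0$ with $\mathcal X(r\Omega_0,r\Omega_1)\ge Kr^{d-1}$ for $r\ge r_0$. Let $A$ be the box of Lemma \ref{L2}, with $L$ large. For each $r=2^j\in[r_0,\sqrt L]$ there are at least $(L/r)^{d-1}$ points $y_0\in\{0\}\times r\Z^{d-1}$ with $y_0+r\Omega_0\subset A$. The boxes $y_0+r\Omega_1$, over all these $r$ and $y_0$, are disjoint and lie outside $A$. Hence
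\[
\mathcal X(A,A^c)\ge KL^{d-1}\big(\tfrac12\log_2L-O(1)\big),
\]
and Lemma \ref{L2} finishes the proof.
\end{proof}

A centrally symmetric convex polygon is a translate of a sum of pairwise non-parallel segments. So Theorems \ref{T2} and \ref{T3} give the following.

\begin{corollary}
A convex polygon $S$ admits nodes with $D(\Lambda)\le|S|$ and $\sup_x\varepsilon_N(x)=O(N^{-1/2})$ if and only if it is centrally symmetric. In dimension $d\ge2$, no ball and no simplex admits such nodes.
\end{corollary}

\section{\bf The logarithmic rate}
Let $X\subset Q=Q_R$ be finite, and give $\mathbb C^X$ its standard norm. Identify $\ell^2(\G)$ with $L^2(Q,R^{-d}{\rm d}x)$ by Fourier series. Put
\[
Fc=R^{-d/2}\Big(\sum_\gamma c_\gamma e_\gamma(\lambda)\Big)_{\lambda\in X},
\]
and let $F_T$ be the restriction of $F$ to $\ell^2(T)$. Any functions $s_\lambda\in L^2(Q)$, $\lambda\in X$, define an operator $Aw=R^{d/2}\sum w_\lambda s_\lambda$. With $g_x$ as in \eqref{g},
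\begin{equation}\label{dict}
\|(I-AF)\mathbf 1_\gamma\|^2=R^{-d}\!\int_Q|g_x(\gamma)|^2{\rm d}x,\qquad\|A\|_\HS^2=\int_Q\sum_\lambda|s_\lambda(x)|^2{\rm d}x .
\end{equation}
For sums of a fixed radius with $\sum|s_\lambda(x)|$ bounded, the $g_x$ are uniformly bounded and uniformly Lipschitz. Their Riemann sums over $\G$ may then be replaced by integrals as $R\to\infty$.

The upper bound uses Fekete points, a determinant expansion familiar from volume sampling \cite{AB}, and a window built from powers of the sinc function, an idea going back to Helms and Thomas \cite{HT}.

\begin{theorem}\label{T4}
For every convex body $S$ there is a separated set $\Lambda$ of density $|S|$ which has, for all large $N$, a sampling sum of radius $N$ with
\[
\sup_x\sum_\lambda|s_\lambda(x)|\le N^{d+2},\qquad\E(Y)\le C\,\frac{\log N}N .
\]
\end{theorem}
\begin{proof}
After a dilation, $S\subset(-1/4,1/4)^d$. Let $R$ be a large even integer, $M=R^d$ and $m=\#(S\cap\G)$. The $M\times m$ matrix
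\[
U=\big(R^{-d/2}e_\gamma(\lambda)\big)\qquad(\lambda\in\Z^d\cap Q,\ \gamma\in S\cap\G)
\]
has orthonormal columns. Choose a set $X$ of $m$ rows maximizing $|\det U_X|$; then $F_S=U_X$. If $Z\subset X$ has $m-k$ elements, the Cauchy--Binet formula gives
\[
\det(U_ZU_Z^*)=\sum_{X'\supset Z,\ \#X'=m}|\det U_{X'}|^2\le\frac{M^k}{k!}\,|\det U_X|^2 .
\]
Expanding in principal minors, we obtain
\[
\frac{\det(\eta+U_XU_X^*)}{\det(U_XU_X^*)}\le\sum_k\frac{\eta^kM^{2k}}{k!^2}\le e^{2M\sqrt\eta}.
\]
Since $\eta/(\eta+t)\le\log(1+\eta/t)$, it follows that $\mathfrak n(F_S)\le2R^d\sqrt\eta$ for all $\eta>0$.

Let $k=\lceil2\log N\rceil$ and $a=N/(2k\sqrt d)$. Define $\chi$ by
\[
\widehat\chi(\omega)={\rm const}\cdot\prod_{j=1}^d\Big(\frac{\sin\pi a\omega_j}{\pi a\omega_j}\Big)^{2k},\qquad\chi(0)=1 .
\]
Then $\chi$ is supported in $B(0,N)$, $|\chi|\le1$ and $\widehat\chi\ge0$. For large $N$ we also have $\int_{|\omega|>\delta}\widehat\chi\le N^{-2}$, where $\delta=\sqrt d/a\asymp\log N/N$.

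Put $T=S+\overline B(0,\delta)$ and $\eta=\delta^2$. By Lemma \ref{L1}, $\mathfrak n(F_T)\le C\delta R^d$ for large $R$. By the same lemma and \eqref{dict}, there are functions $s^0_\lambda$, $\lambda\in X$, whose error function $g^0_x$ satisfies
\begin{equation}\label{glob}
R^{-d}\int_Q\Big(R^{-d}\sum_{\gamma\in T}|g^0_x(\gamma)|^2+\delta^2\sum_\lambda|s^0_\lambda(x)|^2\Big){\rm d}x\le C\delta .
\end{equation}
Put $s_\lambda(x)=s^0_\lambda(x)\chi(\lambda-x)$ if $B(x,N)\subset Q$ and $\sum|s^0_\lambda(x)|^2\le N^2$. At the other points put $s_\lambda(x)=0$. By \eqref{glob} they fill a proportion at most $C/N+o(1)$ of $Q$. Clearly $\sum|s_\lambda(x)|\le N(2N+1)^{d/2}$.

At points of the first kind, Poisson summation shows that
\[
g_x(\gamma)=\sum_{\omega\in\G}R^{-d}\,\widehat\chi(\omega)\,g^0_x(\gamma+\omega),
\]
which is a convex combination. Apply Jensen's inequality, and bound the terms with $|\omega|>\delta$ by Parseval's identity on $\G/\Z^d$. For large $R$ this gives
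\[
R^{-d}\sum_{\gamma\in S}|g_x(\gamma)|^2\le R^{-d}\sum_{\gamma\in T}|g_x^0(\gamma)|^2+4N^{-2}\Big(1+\sum_\lambda|s^0_\lambda(x)|^2\Big).
\]
By \eqref{glob}, the mean square error over $Q$ is at most $C\delta+o(1)$ as $R\to\infty$.

The set $X$ does not depend on $N$. Split each shell $Q_{2\cdot4^{j+1}}\setminus Q_{2\cdot4^j}$, for large $j$, into cubes of side $R=2^j$. Place a translate of the corresponding $X$ in every cube. The union $\Lambda\subset\Z^d$ has density $|S|$, and the translated sums have the stated properties.
\end{proof}

For the converse we detect asymmetry by a triangle. For a compact convex set $\Delta$ with support function $h_\Delta$, put $V(\Delta)=\int_{\partial S}h_\Delta(\nu)\,{\rm d}\sigma$. If $\Delta$ and $\Delta'$ contain the origin, then, as $\tau\downarrow0$,
\begin{equation}\label{var}
\big|(S+\tau\Delta)\cap(S+\tau\Delta')\big|-|S|=\tau\int\min\big(h_\Delta(\nu),h_{\Delta'}(\nu)\big)\,{\rm d}\sigma+o(\tau).
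\end{equation}
This follows by differentiating the radial functions at regular boundary points and using dominated convergence. Since $\int\nu\,{\rm d}\sigma=0$, the functional $V$ is translation invariant.

\begin{lemma}\label{L7}
If $S$ is not centrally symmetric, there is a triangle $\Delta$ with $V(\Delta)>V(-\Delta)$ and $\sigma\{\nu\cdot z=0\}=0$ for each of its side vectors $z$.
\end{lemma}
\begin{proof}
Let $\mu$ be the difference of the surface area measures of $S$ and $-S$ on the unit sphere. Suppose that $V(\Delta)=V(-\Delta)$ for all triangles. By continuity, $\int\max(0,\nu\cdot u,k\nu\cdot v)\,{\rm d}\mu(\nu)=0$ for all $u,v,k$. Subtract the case $u=0$, let $k\to\infty$, and add the same identity for $-u$. We get
\[
\int_{\nu\cdot v\le0}|\nu\cdot u|\,{\rm d}\mu(\nu)=0 .
\]
The cosine transform is injective on even measures, so the even part of $1_{\{\nu\cdot v\le0\}}\mu$ vanishes. Hence $\mu$ vanishes on every open hemisphere. By Minkowski's theorem $S$ is centrally symmetric, a contradiction.

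Thus some triangle has $V(\Delta)>V(-\Delta)$. The second condition holds for almost every $z$, so a small perturbation secures it.
\end{proof}

\begin{theorem}\label{T5}
Let $S$ be a convex body that is not centrally symmetric, and let $K\ge1$. There are $c>0$ and $N_0$, depending only on $S$ and $K$, with the following property. If $N\ge N_0$ and $D(\Lambda)\le|S|$, then every sampling sum of radius $N$ with $\sup_x\sum_\lambda|s_\lambda(x)|\le N^K$ satisfies
\[
\E(Y)\ge c\,\frac{\log N}N .
\]
\end{theorem}
\begin{proof}
Put $\ell=\log N/N$ and suppose that $\E(Y)\le\epsilon^2\ell$. We reach a contradiction when $\epsilon$ is small and $N$ is large. Constants $C$ depend only on $S$, $K$ and a fixed triangle $\Delta$ from Lemma \ref{L7}. We use the setting of Section 2, the operator $A$ of the sum $Y$, and $\eta=N^{-2K-1}$.

\smallskip
\emph{Step 1. Determinants and projections.} In $\ell^2(\G)\oplus\mathbb C^X$ consider the vectors $(\mathbf 1_\gamma,\eta^{-1/2}F\mathbf 1_\gamma)$. For a convex body $T$, let $\mathsf P_T$ be the projection onto the span of those with $\gamma\in T$. Their Gram determinant defines
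\[
\Phi(T)=\Lim R^{-d}\log\det(I+\eta^{-1}F_T^*F_T).
\]
Let $\mathsf P_*$ be the projection onto $0\oplus\mathbb C^X$. On real linear combinations of these projections use the semidefinite inner product $\langle U,U'\rangle=\Lim R^{-d}\tr(UU')$.

Translating $T$ by an element of $\G$ does not change the Gram matrix. Changing $O(R^{d-1})$ frequencies does not affect the limits. So $\Phi$ is invariant under all translations of $T$, and it increases with $T$.

By Lemma \ref{L1} and \eqref{dict}, $\Lim R^{-d}\mathfrak n(F_S)\le\E(Y)+\eta N^{2K}\le2\ell$. Also $\tr(\mathsf P_S\mathsf P_*)=\#(S\cap\G)-\mathfrak n(F_S)$. As $D(\Lambda)\le|S|$, we conclude that
\begin{equation}\label{same}
\|\mathsf P_{S+\theta}-\mathsf P_*\|^2\le4\ell\qquad(\theta\in\R^d).
\end{equation}

For a side vector $z$ of $\Delta$ and $t>0$ put
\[
\varphi_z(t)=\Phi(S+[0,t]z)-\Phi(S),\qquad I_z(t)=2\varphi_z(t)-\varphi_z(2t).
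\]
By convexity, the sets $T_\pm=S\pm[0,t]z$ have intersection $S$ and union $S+[-t,t]z$. Hence $I_z(t)=-\Lim R^{-d}\sum_j\log\sin^2\vartheta_j$, where $\vartheta_j$ are the principal angles between the ranges of $\mathsf P_{T_\pm}-\mathsf P_S$. Since $-\log\sin^2\vartheta\ge\cos^2\vartheta$,
\begin{equation}\label{orth}
0\le\langle\mathsf P_{T_+}-\mathsf P_S,\ \mathsf P_{T_-}-\mathsf P_S\rangle\le I_z(t).
\end{equation}
The same holds with $S$ replaced by any translate.

\smallskip
\emph{Step 2. The error just outside $S$.} Let $\delta=\epsilon\ell$, $S'=S\cap(S+\ell z)$, and
\[
O=(S+[0,\delta]z)\setminus S,\qquad O'=O\cap(S'+\delta z).
\]
We have $|O|\le C\delta$. The sets $O$ and $O'$ agree on each line of direction $z$ that meets $S$ in a chord longer than $2\ell|z|$. So $|O\setminus O'|\le\epsilon\delta$ for large $N$.

Regard $G(\zeta)=g_x(\xi+\zeta z)$ as an entire function of $\zeta$ with values in $L^2(Q\times S',R^{-d}{\rm d}x\,{\rm d}\xi)$. For large $n$ we have $\|G\|^2\le\ell$ on $[-\ell,0]$. On the disc $|\zeta|\le\ell$ we have $\|G\|^2\le N^C$, since there $|g_x|\le1+N^Ke^{2\pi N\ell|z|}$. In this disc slit along $[-\ell,0]$, the harmonic measure of the circle at the point $\delta$ is $\frac4\pi\arctan\sqrt\epsilon$. The two constants theorem gives $\|G(\delta)\|^2\le\ell N^{C\sqrt\epsilon}$. Writing $\mathsf E=I-AF$, we obtain from \eqref{dict}
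\begin{equation}\label{out}
\Lim R^{-d}\|\mathsf E|_{\ell^2(S)}\|_\HS^2\le\epsilon\delta,\qquad
\Lim R^{-d}\|\mathsf E|_{\ell^2(O')}\|_\HS^2\le\ell N^{C\sqrt\epsilon}.
\end{equation}

\smallskip
\emph{Step 3. Choice of a scale.} We have $\varphi_z(\delta)=\Lim R^{-d}\log\det W$, where
\[
W=I+F_O^*(\eta+F_SF_S^*)^{-1}F_O .
\]
By \eqref{out}, $\|\mathsf Eb\|\le\|b\|/2$ on a subspace $\mathcal V\subset\ell^2(S)$ of codimension at most $(4\epsilon\delta+o(1))R^d$. There $\|b\|\le2\|AFb\|$, so $F$ is injective on $\mathcal V$. Since $D(\Lambda)\le|S|$, the same codimension bound holds for $F\mathcal V$ in $\mathbb C^X$. Therefore
\[
\mathcal U=\{c\in\ell^2(O'):\ Fc\in F\mathcal V\}
\]
has codimension at most $(5\epsilon\delta+o(1))R^d$ in $\ell^2(O)$. If $c\in\mathcal U$ and $Fc=Fb$ with $b\in\mathcal V$, then
\[
\langle Wc,c\rangle\le\|c\|^2+\|b\|^2\le\|c\|^2+4\|AFc\|^2\le9\|c\|^2+8\|\mathsf Ec\|^2 .
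\]
On the complement of $\mathcal U$ we only use $\tr(W-I)\le C\delta R^d/\eta$. Apply Hadamard's inequality in an orthonormal basis adapted to $\mathcal U\oplus\mathcal U^\perp$, and then the concavity of the logarithm on each part. For large $N$,
\[
\varphi_z(\delta)\le C\delta\log\Big(9+\frac{CN^{C\sqrt\epsilon}}\epsilon\Big)+5\epsilon\delta\log\Big(1+\frac C{\epsilon\eta}\Big)\le C\sqrt\epsilon\,\delta\log N .
\]
The series $\sum_{j\ge0}I_z(2^j\delta)/(2^{j+1}\delta)$ has non-negative terms, and it telescopes to at most $\varphi_z(\delta)/\delta$. The interval $[N^{-1/2},N^{-1/4}]$ contains at least $\frac14\log N$ of the numbers $2^j\delta$. So one of these numbers, $t$, satisfies
\begin{equation}\label{flat}
I_z(t)\le C\sqrt\epsilon\,t\qquad\text{for all three sides }z\text{ of }\Delta .
\end{equation}

\smallskip
\emph{Step 4. The triangle.} Let $\tau=t/M$. From now on $o(\tau)$ denotes a term whose ratio to $\tau$ can be made arbitrarily small by choosing first $M$ large, then $\epsilon$ small, then $N$ large. Thus $\ell=o(\tau)$, and $I_z(t)=o(\tau)$ by \eqref{flat}.

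Let $p_1,p_2,p_3$ be the vertices of $\Delta$ and $V_{ij}=V([p_i,p_j])$. For three real numbers, the sum of the pairwise maxima equals the maximum minus the minimum plus the total. Hence $\sum_{i<j}V_{ij}=V(\Delta)+V(-\Delta)$. Put
\[
T_{ij}=S+\tau[p_i,p_j],\qquad\Pi_{ij}=\mathsf P_{T_{ij}}-\mathsf P_*,\qquad\Pi=\mathsf P_{S+\tau\Delta}-\mathsf P_* .
\]
By \eqref{same}, in inner products of these elements we may replace $\mathsf P_*$ by any $\mathsf P_{S+\tau p_i}$ at the cost $o(\tau)$. Nested sets give nested projections, so by \eqref{var}, up to $o(\tau)$,
\begin{equation}\label{gram}
\|\Pi\|^2=\tau V(\Delta),\qquad\|\Pi_{ij}\|^2=\langle\Pi_{ij},\Pi\rangle=\tau V_{ij}.
\end{equation}
We claim that, at each vertex and in particular at $p_1$,
\begin{equation}\label{cross}
\langle\Pi_{12},\Pi_{13}\rangle\le\tau\big(V_{12}+V_{13}-V(\Delta)\big)+o(\tau).
\end{equation}

Translating $S$ and $\Delta$, assume $p_1=0$. Take $z=p_2-p_3$ and $T_\pm$ as in Step 1. Write $[T]=\mathsf P_T-\mathsf P_S$ for $T\supset S$, and $T_{1j}^\pm=T_{1j}\cap T_\pm$. The trace of a product of two positive operators increases with each factor. So \eqref{orth} gives
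\[
0\le\langle[T^+_{1j}],[T^-_{1k}]\rangle\le I_z(t)=o(\tau)\qquad(j,k=2,3).
\]
Consequently
\[
\big\|[T_{1j}]-[T_{1j}^+]-[T_{1j}^-]\big\|^2=|T_{1j}\setminus S|-|T_{1j}^+\setminus S|-|T_{1j}^-\setminus S|+o(\tau).
\]
By \eqref{var} the right side is $\tau\int(\nu\cdot p_j-M|\nu\cdot z|)_+\,{\rm d}\sigma+o(\tau)$. This is $o(\tau)$, because $\nu\cdot z\ne0$ almost everywhere. It follows that
\begin{align*}
\langle[T_{12}],[T_{13}]\rangle&=\langle[T^+_{12}],[T^+_{13}]\rangle+\langle[T^-_{12}],[T^-_{13}]\rangle+o(\tau)\\
&\le|T_{13}^+\setminus S|+|T_{12}^-\setminus S|+o(\tau)\\
&\le\tau\int_{\nu\cdot z>0}(\nu\cdot p_3)_+\,{\rm d}\sigma+\tau\int_{\nu\cdot z<0}(\nu\cdot p_2)_+\,{\rm d}\sigma+o(\tau).
\end{align*}
The two integrals add up to $\int\min\big((\nu\cdot p_2)_+,(\nu\cdot p_3)_+\big)\,{\rm d}\sigma$, which is $V_{12}+V_{13}-V(\Delta)$. This proves \eqref{cross}.

Finally, \eqref{gram} and \eqref{cross} give
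\begin{align*}
0\le\|\Pi_{12}+\Pi_{13}+\Pi_{23}-2\Pi\|^2&\le\tau\Big(\sum_{i<j}V_{ij}-2V(\Delta)\Big)+o(\tau)\\
&=\tau\big(V(-\Delta)-V(\Delta)\big)+o(\tau).
\end{align*}
This contradicts the choice of $\Delta$. None of the choices of $M$, $\epsilon$ and $N_0$ depended on $\Lambda$ or $Y$.
\end{proof}

\begin{corollary}
Let $S$ be a convex body without a centre of symmetry, and let $K\ge d+2$. The infimum of $\E(Y)$ over all $\Lambda$ with $D(\Lambda)\le|S|$ and all sums of radius $N$ with $\sup_x\sum_\lambda|s_\lambda(x)|\le N^K$ has the exact order $\log N/N$.
\end{corollary}

\section{\bf Final remarks}
\noindent{\sf A.} We justify the statement on Riesz bases made in the Introduction. Let $\{k_\lambda\}$ be a Riesz basis of $B^2_S$, with biorthogonal basis $\{s_\lambda\}$. Then $\Lambda$ is separated and has density $|S|$, see \cite{La}.

The tails $\sum_{|\lambda-x|\ge N}|s_\lambda(x)|^2$ tend to zero uniformly in $x$. Indeed, the vectors $(k_\lambda(x))_\lambda$ have this property, the Gram matrix preserves it, and the inverse of that matrix is a norm limit of polynomials in it.

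The function $p_x(\xi)=\sum_\lambda s_\lambda(x)e_\xi(\lambda-x)$ equals $1$ on $S$. So for $|h|\le1$ the lower Riesz bound gives
\[
\sum_\lambda|s_\lambda(x)|^2\,|e_h(\lambda-x)-1|^2\le C\int_{(S+h)\setminus S}|p_x(\xi)-1|^2\,{\rm d}\xi .
\]
Integrate over $x\in Q_R$. The terms of $p_x$ with $\lambda\in Q_R$ contribute at most $C|h|R^d$, by the upper Riesz bound for $\{s_\lambda\}$. The other terms contribute $o(R^d)$, by the decay of the tails. Averaging over $|h|\le1/N$ shows that the tails have mean $O(1/N)$. Hence $\E(N)=O(1/N)$.

\smallskip
\noindent{\sf B.} The number $\varepsilon_N^2(x)$ is also the least mean square error of linear restoration of a centred stationary random field with spectral density $1_S$. So all our $L^2$ results apply to such fields.

\smallskip
\noindent{\sf C.} The following questions remain open.
\begin{enumerate}
\item For the ball in dimension $d\ge2$, the quantity $N\E(N)$ is always unbounded and can be $O(\log N)$. What is its least possible growth?
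\item Does Theorem \ref{T5} hold without the bound on the coefficients? Does Theorem \ref{T4} hold for the uniform error?
\item Does the octahedron admit $\E(N)=O(1/N)$? Theorem \ref{T3} does not exclude it, and Theorem \ref{T2} does not cover it.
\item What are the analogues of the lower bounds for $q\ne2$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AB} H. Avron and C. Boutsidis, Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} \textbf{34} (2013), 1464--1499.
\bibitem{dB} N. G. de Bruijn, Dualization of multigrids. \emph{J. Physique} \textbf{47} (1986), Colloque C3, 9--18.
\bibitem{DL} A. Debernardi and N. Lev, Riesz bases of exponentials for convex polytopes with symmetric faces. \emph{J. Eur. Math. Soc.} \textbf{24} (2022), 3017--3029.
\bibitem{RB} \emph{Exponential Riesz bases on convex bodies and cylinders}. Preprint, arXiv:2612.33279.
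\bibitem{HT} H. D. Helms and J. B. Thomas, Truncation error of sampling-theorem expansions. \emph{Proc. IRE} \textbf{50} (1962), 179--184.
\bibitem{HZ} W. Huang and H. Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling. Preprint, arXiv:2611.11461.
\bibitem{La} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} \textbf{117} (1967), 37--52.
\bibitem{LR} Yu. I. Lyubarskii and A. Rashkovskii, Complete interpolating sequences for Fourier transforms supported by convex symmetric polygons. \emph{Ark. Mat.} \textbf{38} (2000), 139--170.
\bibitem{Na} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} \textbf{5} (1994), 663--717.
\bibitem{Ni} S. M. Nikol'ski\u\i, \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.
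\bibitem{OP} A. Ya. Olenko and T. K. Pog\'any, Universal truncation error upper bounds in sampling restoration. \emph{Georgian Math. J.} \textbf{17} (2010), 765--786.
\bibitem{OC} J. Ortega-Cerd\`a, There are no Riesz bases of exponentials in balls and triangles. Preprint, arXiv:2609.18426.
\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{Sh} G. C. Shephard, Combinatorial properties of associated zonotopes. \emph{Canad. J. Math.} \textbf{26} (1974), 302--321.
\bibitem{Wan} Z. Wan, Sets with no Riesz bases of exponentials. Preprint, arXiv:2609.16674.
\end{thebibliography}
\end{document}
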